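# On the Learning Rate Regimes of Standard Parameterization: A Proof without Tensor Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Haas, Bordt, von Luxburg and Vankadara (2025) describe three regimes for networks of width $n$ in standard parameterization with learning rate $\eta n^{-\alpha}$. Under cross-entropy loss, training is stable for $\alpha\ge1$, logits diverge while activations stay bounded for $\frac12\le\alpha<1$, and training is catastrophically unstable for $\alpha<\frac12$. Their proof relies on the Tensor Program master theorem and treats the last regime heuristically.

We give a direct proof that takes no limit of the training dynamics. All upper bounds follow from one induction on operator norms. The lower bounds need the law of large numbers at initialization and are otherwise deterministic. The published statement requires two corrections: the loss can diverge in the middle regime, and catastrophic instability can need several steps to appear. We determine the sharp loss bound and the exact number of steps.

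## 1 Introduction

How large a learning rate a network tolerates depends on its width. In *standard parameterization* (SP), that is, He initialization with one learning rate for all layers, bounded logits require a learning rate of order at most $1/n$. Features then freeze as $n\to\infty$ (Yang and Hu, 2021). Haas et al. (2025) observed that cross-entropy (CE) loss does not need bounded logits, because its derivative is bounded. Learning rates up to order $n^{-1/2}$ are therefore usable, and at that order the hidden layers learn features. Mean-squared error (MSE) loss has no such window.

Their argument imports the classification of stable parameterizations by Yang and Hu. It then rescales the Tensor Program of the whole training run and applies the master theorem. This computes the limiting law of every vector that occurs in training, although the conclusions concern only norms.

> *Can the regimes be established by estimating the norms directly?*

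We show that they can. Our contributions are:

**(a) One elementary lemma gives all upper bounds.** It replaces the master theorem, the classification and the limit of the softmax. Its only probabilistic input is the norm of a Gaussian matrix.

**(b) One comparison gives all feature learning rates.** We update only the first $l$ layers and show that the output moves. Layer $l$ must then have moved too.

**(c) Catastrophic instability receives a proof.** Positivity of the activations prevents cancellation in a long gradient step.

**(d) We correct the statement.** We prove the propositions in the main text of Haas et al. at every training time at which they are true, and refute them at the others. Section 4 gives the comparison, including one clause of their appendix version that we decide only in part.

## 2 Background: One step length controls all layers

Earlier work is discussed in Appendix A.

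**Setting and notation.** For an input $\xi\in\mathbb R^d$, the network computes
$$h^1=W^1\xi,\qquad x^l=\phi(h^l)\in\mathbb R^n,\qquad h^{l+1}=W^{l+1}x^l\quad(l\in[L]),\qquad f=h^{L+1}\in\mathbb R^K.$$
The initial weights are independent $N(0,c_\phi/\text{fan-in})$ variables. A *routine* is a sequence of examples $(\xi_s,y_s)\in\mathbb R^d\times\mathbb R^K$. SGD processes them one at a time with learning rate $\eta n^{-\alpha}$. Let $\mathcal L_t$ be the loss at time $t$ on $(\xi_t,y_t)$, and let $\chi_t$ and $\nabla_t^l$ be its gradients in $f$ and $W^l$.

The MSE loss is $\frac12|f-y|^2$, so $\chi=f-y$. The CE loss is $-\sum_jy_j\log p_j$, with $p=\operatorname{softmax}(f)$ and $K\ge2$, so $\chi=(\sum_jy_j)p-y$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{RMS}$ for the root mean square of the entries. The entrywise positive part of $a$ is $a_+$, and $e_j$ is a standard basis vector.

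**Activation function.** As in Haas et al., $\phi$ is $\sigma$-gelu:
$$\phi(a)=\tfrac a2\big(1+\operatorname{erf}(a/\sigma)\big)+\tfrac{\sigma}{2\sqrt\pi}e^{-a^2/\sigma^2}.$$
Its derivative $\frac12(1+\operatorname{erf}(a/\sigma))$ is increasing and Lipschitz, and
$$0<\phi'<1,\qquad \phi(a)>a_+,\qquad \phi(-\infty)=0,\qquad |\phi(a)-a\phi'(a)|\le\phi(0).\tag{1}$$

**Rescaled forward and backward passes.** Put $V^1=W^1/\sqrt n$ and $V^l=W^l$ for $l\ge2$. Set
$$u^0=\xi,\qquad u^l=x^l/\sqrt n,\qquad z^l=h^l/\sqrt n=V^lu^{l-1}.$$
Thus $|u^l|=\|x^l\|_{RMS}$ and $f=\sqrt n\,z^{L+1}$. For a unit vector $v\in\mathbb R^K$, define
$$g^{L+1}=v,\qquad b^l=(V^{l+1})^\top g^{l+1},\qquad g^l=\phi'(h^l)\odot b^l.$$
The gradient of $\langle v,z^{L+1}\rangle$ in $V^l$ is $G^l(V,v)=g^l(u^{l-1})^\top$.

**Step length.** Write $\chi_s=-|\chi_s|v_s$ with $|v_s|=1$. With $G^l$ evaluated at $\xi_s$, SGD becomes
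$$V^l_{s+1}=V^l_s+\kappa_l\,\rho_s\,G^l(V_s,v_s),\qquad \rho_s=\varepsilon|\chi_s|,\qquad \varepsilon=\eta n^{1/2-\alpha},\tag{2}$$
where $\kappa_1=1/n$ and $\kappa_l=1$ for $l\ge2$. We call $\rho_s$ the *length* of the step and $v_s$ its *direction*, and put $R_t=\sum_{s<t}\rho_s$. For $l\in[L]$, evaluating at $(V_t,v_t,\xi_t)$ gives
$$\|\nabla_t^l\|_{RMS}=n^{-1/2}\,|\chi_t|\,|g^l|\,|u^{l-1}|,\tag{3}$$
with an extra factor $d^{-1/2}$ when $l=1$.

## 3 The step length determines the regime

**Proposition 1 (Regimes, informal).** *Let $L\ge2$.*

- **(a) Stability.** *For $\alpha\ge1$ and either loss, logits are bounded, activations have order $1$, and weight gradients are $O(n^{-1/2})$.*
- **(b) Controlled divergence.** *For $\frac12\le\alpha<1$ and CE loss, activations and gradients obey the same bounds, while logits reach order $n^{1-\alpha}$.*
- **(c) Catastrophic instability under CE.** *For $\alpha<\frac12$, logits and hidden activations can diverge after one step, and weight gradients after finitely many.*
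- **(d) Catastrophic instability under MSE.** *For $\alpha<1$, all three can diverge at time $t$ exactly when $t(1-\alpha)>\frac12$.*

**Proposition 2 (Feature learning, informal).** *In regimes (a) and (b), features move by $O(n^{-1/2-\alpha})$ in the first layer and by $O(n^{1/2-\alpha})$ in the others. Both rates are attained in regime (b).*

Appendix B contains the formal statements and proofs. The mechanism is visible in (2). While $R_t$ is bounded, the first layer moves by $O(R_t/n)$, the other layers by $O(R_t)$, and the logits by $O(\sqrt nR_t)$. Under CE loss $\chi$ is bounded, so $R_t=O(n^{1/2-\alpha})$. This gives every exponent in (a), (b) and Proposition 2. Under MSE loss with $\alpha<1$, each step multiplies the residual by about $n^{1-\alpha}$. The $t$-th step then has length about $n^{t(1-\alpha)-1/2}$, until this first diverges.

## 4 Consequences for the published statement

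**The loss need not stay bounded under controlled divergence.** The appendix version of the regime proposition of Haas et al. asserts a bounded loss in (b). If the label switches class at time $t$, the loss has the order $n^{1-\alpha}$ of the logits.

**Catastrophic instability takes time.** It is asserted for every $t\ge1$. However, under CE loss with $L=2$, $t=1$ and $\alpha=0.4$, every routine has $\|\nabla_1^2\|_{RMS}=O(n^{-0.4})$. Under MSE loss with $\alpha=0.9$, every routine has bounded activations up to time $5$. Proposition B.1 identifies exactly the times at which the assertion holds.

**The input layer needs separate treatment.** Their main text claims diverging activations for $2\le l\le L$, while their appendix also lists $l=1$. Under CE loss we determine exactly when $x^1_t$ can diverge. Under MSE loss this extra clause is false when $t(1-\alpha)\le\frac12$, and we do not decide it at later times.

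## 5 Discussion and future work

**Labels.** The lower bounds are existence statements about routines with labels in $\mathbb R^K$, as in Haas et al. Under CE loss and their assumption of small $\sigma$, one-hot labels suffice for (b), for Proposition 2, and for diverging logits and hidden activations in (c). To attain the sharp rates in (c) at all times we use the label $2e_1-e_2$. We do not know whether one-hot labels can make the weight gradients diverge for every $\alpha<\frac12$. Under MSE loss we specify labels relative to the initial prediction $f_0(\xi)$, on which Haas et al. also condition.

**Limits.** The propositions concern orders of magnitude, and our proof does not construct the infinite-width dynamics. Describing those dynamics still calls for a limit theorem.

## Appendix A. Detailed related work

**Diverging logits.** The regimes, and their explanation through the bounded CE derivative, are due to Haas et al. (2025). Golikov (2020) earlier studied limits with diverging logits for one hidden layer. Atanasov et al. (2025) found a related difference between CE and MSE loss in experiments and a toy model.

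**Operator norms.** The closest method is that of Yang, Simon and Bernstein (2023), and Lemma B.3 applies their upper-bound argument to SP. Their elementary lower bounds assume that certain terms do not cancel, while their formal treatment uses Tensor Programs. The width-depth extension by Zheng et al. (2026) also obtains lower bounds under an additional assumption. We need no such assumption. Ba et al. (2022) use an induction on norms over finitely many steps in two-layer networks.

**Lower bounds.** Lemma B.6 is a finite-step relative of the feature speed formula of Chizat and Netrapalli (2024), which treats infinitesimal steps. Keeping a tangent kernel positive near initialization is a standard device in lazy training (Chizat et al., 2019). In our norm, the worst-case smoothness constant can grow with width (Xu et al., 2026), and Lemma B.5 uses a Hölder estimate at initialization instead. Lemma B.8 uses an approximate form of Euler's identity for homogeneous networks.

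**Initialization.** Lemma B.4 is a special case of gradient independence (Yang, 2019; Arora et al., 2019). We include its proof, which is the usual Gaussian conditioning argument.

## Appendix B. Formal statements and proofs

### B.1 Definitions

We write $A\lesssim B$ if almost surely $A\le CB$ for all large $n$. The constant $C$ is deterministic and may depend on the data and all fixed parameters. We write $A\asymp B$ if also $B\lesssim A$. In $O_*$, $\Omega_*$ and $\Theta_*$, the constant may further depend on an upper bound for $|f_0|$ at the inputs involved. Limits are almost sure, under any coupling of the widths.

Let $m,N\ge1$, possibly depending on $n$. Weights $V$ have **size** $(m,N)$ if $\|V^1\|\lesssim m$ and $\|V^l\|\lesssim N$ for $l\ge2$. For such weights, a given input and a unit vector $v$, the pair $(V,v)$ is **aligned** if
$$\langle u^l,g^l_+\rangle\gtrsim mN^L\qquad\text{for all }l\in[L].$$

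We cite one result. A $j\times k$ matrix $A$ of independent standard Gaussians satisfies
$$\mathbb P\big(\|A\|>\sqrt j+\sqrt k+a\big)\le2e^{-a^2/2}\qquad(a\ge0)$$
(Vershynin, 2010, Corollary 5.35). Taking $a=\sqrt n$ and applying Borel–Cantelli shows that $V_0$ has size $(1,1)$.

### B.2 Full formal statements

Fix $L\ge2$, $t\ge1$, $\eta>0$ and $\sigma>0$.

**Proposition B.1 (Regimes).**

**(a)** *Let $\alpha\ge1$, with either loss. For every routine, input $\xi$ and $l\in[L]$,*
$$|\chi_t|=O_*(1),\qquad\|\nabla_t^l\|_{RMS}=O_*(n^{-1/2}),\qquad\|x_t^l(\xi)\|_{RMS}=\Theta_*(1).\tag{4}$$
*Moreover, $|f_t(\xi)|$ and $|\mathcal L_t|$ are $O_*(1)$.*

**(b)** *Let $\frac12\le\alpha<1$, with CE loss. For every routine and input, (4) holds, and $|f_t(\xi)|$ and $|\mathcal L_t|$ are $O_*(n^{1-\alpha})$. For some routine and input, both are $\Omega_*(n^{1-\alpha})$.*

**(c)** *Let $\alpha<\frac12$, with CE loss. Define $m_0=N_0=1$ and*
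$$m_{s+1}=m_s+\varepsilon N_s^L/n,\qquad N_{s+1}=\varepsilon m_sN_s^{L-1}.$$
*For every routine and input,*
$$\begin{aligned}|f_t(\xi)|&\lesssim\sqrt n\,m_tN_t^L,&\|x_t^l(\xi)\|_{RMS}&\lesssim m_tN_t^{l-1}&&(1\le l\le L),\\ \|\nabla_t^1\|_{RMS}&\lesssim N_t^L/\sqrt n,&\|\nabla_t^l\|_{RMS}&\lesssim m_tN_t^{L-1}/\sqrt n&&(2\le l\le L).\end{aligned}\tag{5}$$
*One routine and input attain all these orders simultaneously. All of them diverge if $t(\frac12-\alpha)>1$.*

*For every $t\ge1$, some routine with one-hot labels makes the logits and the activations of layers $2,\dots,L$ diverge. Its gradients diverge in all layers $l\in[L]$ if $(L-1)(1-2\alpha)>1$.*

**(d)** *Let $\alpha<1$, with MSE loss, and let $T$ be the least positive integer with $T(1-\alpha)>\frac12$. For some routine and input, $|f_t(\xi)|$, $|\chi_t|$ and $\mathcal L_t$ diverge. If $t\ge T$, the same routine makes $\|x_t^l(\xi)\|_{RMS}$ diverge for $2\le l\le L$, and $\|\nabla_t^l\|_{RMS}$ for $1\le l\le L$. If $t<T$, all activations are $O_*(1)$ under every routine.*

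**Proposition B.2 (Feature learning).** *In cases (a) and (b), every routine, input and $l\in[L]$ satisfy*
$$\|x_t^l(\xi)-x_0^l(\xi)\|_{RMS}=O_*(\kappa_l\,n^{1/2-\alpha}).$$
*In case (b), one routine and input give the matching $\Omega_*$ bound in all layers.*

### B.3 Proof of the upper bounds

**Lemma B.3 (Norm bounds).** *If $V$ has size $(m,N)$, then*
$$|z^l|,\ |u^l|\lesssim mN^{l-1},\qquad|g^l|\le|b^l|\lesssim N^{L+1-l}.\tag{6}$$
*A step of length $\rho$ changes $V^1$ by $\lesssim\rho N^L/n$ and each other $V^l$ by $\lesssim\rho mN^{L-1}$.*

*If $R_t\lesssim1$, then $V_t$ has size $(1,1)$, and on every input*
$$\|V_t^l-V_0^l\|,\ |u_t^l-u_0^l|\lesssim\kappa_lR_t,\qquad|f_t-f_0|\lesssim\sqrt nR_t,\qquad|u_t^l|\asymp1.\tag{7}$$

*Proof.* By (1), $|u^l|\le\phi(0)+|z^l|$. Also $|z^l|\le\|V^l\||u^{l-1}|$ and $|g^l|\le|b^l|\le\|V^{l+1}\||g^{l+1}|$. This gives (6). The bounds on a step follow from $\|G^l\|=|g^l||u^{l-1}|$.

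If $R_t\lesssim1$, induction over the $t$ steps gives size $(1,1)$ and the bound on $V_t^l-V_0^l$. For any two sets of weights,
$$z'^l-z^l=(V'^l-V^l)u'^{l-1}+V^l(u'^{l-1}-u^{l-1}),\qquad|u'^l-u^l|\le|z'^l-z^l|.\tag{8}$$
Induction on $l$ now bounds the changes in features and logits. Finally, the mean entry of $h_t^l$ is at least $-|z_t^l|$. Jensen's inequality gives $|u_t^l|\ge\frac1n\sum_i\phi(h^l_{t,i})\ge\phi(-|z_t^l|)\gtrsim1$. ∎

**CE loss.** We have $|\chi_s|\le2\sum_j|y_{s,j}|$, so $\rho_s\lesssim\varepsilon$. Also $|\mathcal L_t|\lesssim1+|f_t(\xi_t)|$. For $\alpha\ge\frac12$, equations (3), (6) and (7) give (4) and all upper bounds in (a), (b) and Proposition B.2. For $\alpha<\frac12$, induction shows that $V_t$ has size $(m_t,N_t)$. Then (3) and (6) give (5).

**MSE loss.** Put $\lambda=\sqrt n\,\varepsilon=\eta n^{1-\alpha}$ and $B=\max_{s\le t}|f_0(\xi_s)-y_s|$. While $R_s$ is bounded, (7) gives
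$$|\chi_s|\le B+C\lambda\sum_{j<s}|\chi_j|.$$
By induction on $s\ge1$, as long as $\varepsilon(1+\lambda)^{s-1}$ is bounded,
$$R_s\le CB\,\varepsilon(1+\lambda)^{s-1},\qquad|\chi_s|\le CB(1+\lambda)^s.\tag{9}$$
Here $C$ depends on $B$ only through an upper bound for it.

For $\alpha\ge1$, this holds for every $s\le t$ and gives $R_t=O_*(\varepsilon)$. Lemma B.3 then proves (a) and the corresponding part of Proposition B.2. For $\alpha<1$, we have $\varepsilon\lambda^{s-1}\asymp n^{s(1-\alpha)-1/2}$, so (9) holds for $s<T$. This proves the last sentence of (d).

### B.4 Estimates near initialization

Only the existence statements remain. From now on, all training and evaluation use one fixed input $\xi\ne0$. For $a\in\mathbb R^n$, write $\|a\|_4=(\frac1n\sum_ia_i^4)^{1/4}$.

**Lemma B.4 (Initialization).** *At $V_0$ we have $|f_0(\xi)|\lesssim\sqrt{\log n}$. For each $l\in[L]$ there are constants $\gamma_l,\gamma_l'>0$ such that, uniformly in unit vectors $v$ and $w$,*
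$$\|\sqrt n\,b^l(v)\|_4\lesssim1,\qquad\langle g^l(v),g^l(w)\rangle\to\gamma_l\langle v,w\rangle,\qquad\langle u^l,g^l(v)_+\rangle\to\gamma_l'.$$

*Proof.* Averages of a polynomially bounded function over $n$ independent standard Gaussian pairs converge to its mean, by fourth moments and Borel–Cantelli. Each function averaged below is a product of at most four Lipschitz functions. By Hölder's inequality, perturbations that vanish in $\|\cdot\|_4$ do not change the limit.

*Forward pass.* Conditioning on the earlier layers gives $h^l=\nu_l\omega^l$ with $\omega^l$ standard Gaussian. Here $\nu_1^2=c_\phi|\xi|^2/d$ and $\nu_{l+1}^2=c_\phi|u^l|^2$. By induction, each $\nu_l$ tends to a constant $\bar\nu_l>0$. For $l=L+1$, the Gaussian tail bound gives the claim on $f_0$. In particular, $z^{L+1}\to0$.

*Backward pass.* Fix $v$. We show by downward induction that $\langle g^l,z^l\rangle\to0$ and that $|g^l|$ has a positive deterministic limit independent of $v$. Both hold at $L+1$. Suppose they hold at $l+1$.

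Let $\Pi$ be the orthogonal projection onto $u^l$, let $\tilde V$ be an independent copy of $V^{l+1}$, and put
$$\hat V=V^{l+1}(I-\Pi)+\tilde V\Pi.$$
Given the first $l$ layers, $\hat V$ has the law of $V^{l+1}$. It is independent of $V^{l+1}\Pi$ and the later layers, which determine $g^{l+1}$. Since $(V^{l+1}-\hat V)^\top$ maps into the span of $x^l$,
$$\sqrt n\,b^l=\tau_l\zeta^l+\theta_lx^l,\qquad\tau_l=\sqrt{c_\phi}\,|g^{l+1}|\to\bar\tau_l>0,$$
where $\theta_l$ is a scalar and $\zeta^l$ is standard Gaussian and independent of $\omega^l$.

Take the inner product with $x^l/n$. The left side becomes $\langle g^{l+1},z^{l+1}\rangle\to0$. On the right, $\langle\zeta^l,x^l\rangle/n\to0$ and $|x^l|^2/n$ has a positive limit. Hence $\theta_l\to0$, and
$$(h^l,\sqrt n\,b^l)-(\bar\nu_l\omega^l,\bar\tau_l\zeta^l)\to0\quad\text{in }\|\cdot\|_4.$$
This bounds $\|\sqrt n\,b^l\|_4$. With independent $H\sim N(0,\bar\nu_l^2)$ and $Z\sim N(0,\bar\tau_l^2)$, it also gives
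$$\begin{aligned}|g^l|^2&\to\mathbb E[\phi'(H)^2Z^2]=:\gamma_l>0,\\ \langle g^l,z^l\rangle&\to\mathbb E[\phi'(H)HZ]=0,\\ \langle u^l,g_+^l\rangle&\to\mathbb E[\phi(H)\phi'(H)Z_+]=:\gamma_l'>0.\end{aligned}$$
This completes the induction.

*Uniformity.* The vectors $b^l$ and $g^l$ are linear in $v$, with bounded operator norms. The fourth-moment bound therefore extends from a basis, and the limits extend uniformly from a countable dense set. Polarization gives the limit of $\langle g^l(v),g^l(w)\rangle$. ∎

The proof also applies when the last layer is conditioned on a given value of $f_0(\xi)$. This only fixes $V^{L+1}\Pi$ at a matrix of vanishing norm.

**Lemma B.5 (A ball of constant radius).** *There are constants $r,c>0$ such that the following holds almost surely for all large $n$. Let $\mathcal B=\{V:\max_l\|V^l-V_0^l\|\le r\}$. For all $V,V'\in\mathcal B$ and unit vectors with $\langle v,w\rangle\ge\frac12$,*
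$$\langle G^l(V,v),G^l(V',w)\rangle_F\ge c\qquad(l\in[L+1]).$$
*Moreover, every such $(V,v)$ is aligned, with size $(1,1)$.*

*Proof.* Let $r\le1$ and $V\in\mathcal B$. By (8), $|u^l-u_0^l|\le|z^l-z_0^l|\lesssim r$. Put $D=\phi'(h^l)-\phi'(h_0^l)$. Since $\phi'$ is bounded and Lipschitz, $D_i^4\lesssim(h_i^l-h_{0,i}^l)^2$. Hence
$$|D\odot b_0^l|\le\|D\|_4\,\|\sqrt n\,b_0^l\|_4\lesssim|z^l-z_0^l|^{1/2}\lesssim\sqrt r.$$
It follows that
$$|g^l-g_0^l|\le|b^l-b_0^l|+|D\odot b_0^l|\lesssim|g^{l+1}-g_0^{l+1}|+\sqrt r,$$
so $|g^l-g_0^l|\lesssim\sqrt r$ in every layer. These constants do not depend on $r$.

The Frobenius product equals $\langle g^l,g'^l\rangle\langle u^{l-1},u'^{l-1}\rangle$. Both it and $\langle u^l,g^l_+\rangle$ lie within $C\sqrt r$ of their values at initialization. Those values are bounded below by positive constants, by Lemmas B.3 and B.4. Choose $r$ small. ∎

By (7), there is a constant $R_*>0$ such that $R_t\le R_*$ implies $V_0,\dots,V_t\in\mathcal B$.

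### B.5 Proof of the lower bounds under controlled divergence

**Lemma B.6 (Short steps).** *Let $R_t\le R_*$ and $t'<t$. Suppose a unit vector $w$ satisfies $\langle v_s,w\rangle\ge\frac12$ for $t'\le s<t$. With $R=R_t-R_{t'}$,*
$$\langle w,f_t-f_{t'}\rangle\gtrsim\sqrt nR,\qquad|u_t^l-u_{t'}^l|\gtrsim\kappa_lR\quad(l\in[L]).$$

*Proof.* Fix $l\in[L+1]$. Starting at $V_{t'}$, move layers $1,\dots,l$ linearly to their values at time $t$, and hold the others fixed. This path $U$ stays in $\mathcal B$. By (2) and Lemma B.5, the derivative of $\langle w,z^{L+1}\rangle$ along it is
$$\sum_{k\le l}\ \sum_{t'\le s<t}\kappa_k\rho_s\langle G^k(U,w),G^k(V_s,v_s)\rangle_F\ge c\,\kappa_lR.$$
Thus $\langle w,z^{L+1}\rangle$ increases by at least $c\kappa_lR$. For $l=L+1$, this is the first claim.

For $l\le L$, the activation of layer $l$ passes from $u_{t'}^l$ to $u_t^l$. The layers above it form a fixed map with bounded Lipschitz constant, which gives the second claim. ∎

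**Completion of (b) and Proposition B.2.** Train for $t$ steps on $(\xi,\delta e_1)$, and present $(\xi,e_2)$ at time $t$. Then $R_t\le\sqrt2\,t\delta\varepsilon$. To ensure $R_t\le R_*$, take $\delta=1$ if $\alpha>\frac12$, and a small positive constant if $\alpha=\frac12$.

For $s<t$, the direction $v_s$ is a positive multiple of $e_1-p_s$. The first entry of this vector is the sum of the absolute values of the others. Therefore
$$v_{s,1}\ge1/\sqrt2,\qquad v_{s,j}\le0\quad(j\ne1).\tag{10}$$
So Lemma B.6 applies with $t'=0$ and $w=(e_1-e_2)/\sqrt2$. Also,
$$R_t\ge\rho_0\ge\delta\varepsilon\,p_{0,2}\ge\delta\varepsilon K^{-1}e^{-2|f_0(\xi)|}.\tag{11}$$
This proves the lower bounds in Proposition B.2.

Since $|f_0(\xi)|\lesssim\sqrt{\log n}$, (11) gives $\sqrt nR_t\ge n^{1-\alpha-o(1)}$, which dominates $|f_0(\xi)|$. Hence $\langle w,f_t\rangle=\Omega_*(n^{1-\alpha})$. Finally, $\mathcal L_t\ge f_{t,1}-f_{t,2}=\sqrt2\langle w,f_t\rangle$. This proves (b). ∎

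**Remark (One-hot labels at $\alpha=\frac12$).** If $\sigma$ is small, $\delta=1$ works here too. We have $\phi_\sigma(\sigma a)=\sigma\phi_1(a)$. On input $\sigma\xi$, the activations and logits are therefore $\sigma$ times those of the $\phi_1$-network on input $\xi$. A step of length $\rho$ becomes a step of length $\sigma\rho$ for that network. Lemma B.6 applies once $\sqrt2\,t\eta\sigma$ is below its threshold $R_*$.

### B.6 Proof of catastrophic instability

For an aligned pair, Cauchy–Schwarz shows that the bounds in (6) are attained:
$$|u^l|\asymp mN^{l-1},\qquad|g^l|\asymp N^{L+1-l}\qquad(l\in[L]).\tag{12}$$
These norms do not change when $v$ is replaced by $-v$. We show that a long step from an aligned pair produces a large output, and that a large output restores alignment.

**Lemma B.7 (A long step).** *Let $(V,v)$ be aligned with size $(m,N)$. After a step of length $\rho\to\infty$ in direction $v$, the weights $V'$ have size*
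$$(m',N')=(m+\rho N^L/n,\ \rho mN^{L-1}),$$
*and $z'^{L+1}=a(v+o(1))$ for a scalar $a\asymp m'N'^L$.*

*Proof.* The size follows from Lemma B.3. Note that $N'/N\ge\rho\to\infty$, because $L\ge2$. Put $k_l=\langle u^l,u'^l\rangle>0$. By (2),
$$z'^l=\kappa_l\rho k_{l-1}g^l+q^l,\qquad q^l=V^lu'^{l-1}.$$
By (6), $|q^1|\lesssim m$, and $|q^l|\lesssim Nm'N'^{l-2}=o(m'N'^{l-1})$ for $l\ge2$. Entrywise, $u^l\ge0$ and $u'^l\ge(z'^l)_+$. Alignment therefore gives
$$k_l\ge c\,\kappa_l\,\rho mN^L\,k_{l-1}-|u^l||q^l|\qquad(l\in[L]).\tag{13}$$
We claim that $k_l\gtrsim mm'(NN')^{l-1}$ for $l\in[L]$.

For $l=1$, let $S=\{i:g_i^1>0\}$. The step increases the activations in $S$, so
$$k_1\ge\sum_{i\in S}(u_i^1)^2\ge\frac{\langle u^1,g_+^1\rangle^2}{|g^1|^2}\gtrsim m^2.$$
Since $k_0=|\xi|^2$, (13) gives $m\rho N^L/n\lesssim k_1+m^2\lesssim k_1$. Adding the two estimates yields $k_1\gtrsim mm'$.

For $l\ge2$, (13) reads
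$$k_l\ge cNN'k_{l-1}-o\big(mm'(NN')^{l-1}\big),$$
and the claim follows by induction.

Finally, $z'^{L+1}=\rho k_Lv+q^{L+1}$. The claim and (6) give $a:=\rho k_L\asymp m'N'^L$, and $|q^{L+1}|=o(a)$. ∎

**Lemma B.8 (A large output forces alignment).** *Let $V$ have size $(m,N)$ with $N\to\infty$. If a unit vector $w$ satisfies $\langle w,z^{L+1}\rangle\gtrsim mN^L$, then $(V,w)$ is aligned.*

*Proof.* Run the backward pass from $w$. Then $\langle b^L,u^L\rangle=\langle w,z^{L+1}\rangle$. For $2\le l\le L$, (1) and (6) give
$$\big|\langle b^l,u^l\rangle-\langle b^{l-1},u^{l-1}\rangle\big|=\big|\langle b^l,u^l-\phi'(h^l)\odot z^l\rangle\big|\le\phi(0)|b^l|\lesssim N^{L-1}.$$
Hence $\langle b_+^l,u^l\rangle\ge\langle b^l,u^l\rangle\gtrsim mN^L$ for every $l\in[L]$.

Coordinates with $h_i^l<-M$ contribute at most $\phi(-M)|b^l|\lesssim\phi(-M)N^L$ to $\langle b^l_+,u^l\rangle$. For a large constant $M$, this is at most half the total. On the remaining coordinates, $\phi'(h_i^l)\ge\phi'(-M)$. Thus
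$$\langle u^l,g_+^l\rangle\ge\tfrac12\phi'(-M)\langle u^l,b_+^l\rangle\gtrsim mN^L.\qquad∎$$

**Completion of (c): sharp rates.** Repeat the example $(\xi,2e_1-e_2)$. The vector $-\chi_s=2e_1-e_2-p_s$ has first entry at least $1$, second entry at most $-1$, and all other entries nonpositive. Hence $\sqrt2\le|\chi_s|\le4$ and $\langle\chi_s,\chi_{s+1}\rangle\ge2$. It follows that $\rho_s\asymp\varepsilon\to\infty$ and $\langle v_s,v_{s+1}\rangle\ge\frac18$.

The pair $(V_0,v_0)$ is aligned by Lemma B.5. Applying Lemmas B.7 and B.8 in turn shows that $(V_t,v_t)$ is aligned with size $(m_t,N_t)$, and that $|f_t|\asymp\sqrt n\,m_tN_t^L$. By (3) and (12), every order in (5) is attained. Since $N_t\ge\varepsilon^t$ and $m_t\ge\varepsilon^t/n$, all of them diverge when $t(\frac12-\alpha)>1$.

**Completion of (c): one-hot labels.** Train for $t$ steps on $(\xi,e_1)$, and then present $(\xi,e_2)$. The computations (10) and (11) still apply, and give $\rho_0=n^{1/2-\alpha-o(1)}\to\infty$. By Lemma B.7, $f_1=\sqrt n\,a(v_0+o(1))$ with $a\to\infty$. By (10), class $1$ then leads every other class by at least $2\sqrt n$.

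While this lead exceeds $\sqrt n$, each further step on $(\xi,e_1)$ has length at most $2K\varepsilon e^{-\sqrt n}$. All norms in (6) and (8) are polynomially bounded in $n$, so such a step changes weights and logits by $o(1)$. By induction, $V_t$ has the size $(1+\rho_0/n,\rho_0)$ of $V_1$, and $f_t=f_1+o(1)$.

Thus $\chi_t\to e_1-e_2$, and Lemma B.8 applies with $w=-v_t$. Equations (3) and (12) give
$$\|x_t^l\|_{RMS}\gtrsim\rho_0^{l-1},\qquad\|\nabla_t^l\|_{RMS}\gtrsim\rho_0^{L-1}/\sqrt n\qquad(l\in[L]),$$
which proves the remaining claims. ∎

**Completion of (d).** First let $t\le T$. Repeat the example $(\xi,y)$ with $y=f_0(\xi)+\delta e_1$. By (9), $R_{T-1}\le C\delta$ for $0<\delta\le1$. Fix $\delta$ so small that $R_{T-1}\le R_*$.

For $s\le T-2$, apply Lemma B.6 to step $s$ alone, with $w=v_s$. It gives
$$|\chi_{s+1}-\chi_s|=|f_{s+1}-f_s|\gtrsim\sqrt n\,\rho_s=\lambda|\chi_s|.$$
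Since $\lambda\to\infty$, we obtain $|\chi_s|\gtrsim\lambda^s$ for $s\le T-1$. As $|y|\lesssim\sqrt{\log n}$, this proves the claim for $t<T$. It also gives
$$\rho_{T-1}\gtrsim\varepsilon\lambda^{T-1}\asymp n^{T(1-\alpha)-1/2}\to\infty.$$

The pair $(V_{T-1},v_{T-1})$ is aligned by Lemma B.5. Lemma B.7 gives $f_T=\sqrt n\,a(v_{T-1}+o(1))$ with $a\to\infty$. Hence $|\chi_T|\asymp\sqrt n\,a$ and $-v_T=v_{T-1}+o(1)$. Lemma B.8 with $w=-v_T$, followed by (3) and (12), yields
$$\|x_T^l\|_{RMS}\gtrsim\rho_{T-1}^{\,l-1},\qquad\|\nabla_T^l\|_{RMS}\gtrsim a\qquad(l\in[L]).$$
This proves the claim for $t=T$.

For $t>T$, precede this routine by $t-T$ copies of $(\xi,f_0(\xi))$, which leave the weights unchanged. ∎
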